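# Robust Learning of Polynomial Threshold Functions: Near-Linear Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of degree-$q$ polynomial threshold functions on $\mathbb R^d$ when an adversary may replace an $\eta$ fraction of the sample. We give an algorithm that runs in time polynomial in $\binom{d+q}{q}$ and $1/\eta$ and returns a degree-$q$ threshold function with error $O_q(\eta\log^{6q+1}(1/\eta))$. The guarantee holds under both the Gaussian distribution and the uniform distribution on the hypercube, and it is optimal up to the logarithmic factor. For $q\ge2$, the best earlier polynomial-time guarantee under the Gaussian was $O_{q,c}(\eta^{1-c})$ for any fixed $c>0$. On the hypercube, no bound polynomial in $\eta$ was known.

Our main tool is a structural theorem. After a small part of any set of measure $\delta$ is discarded, all degree-$q$ polynomials are hypercontractive on what remains, with constant $\log^{O(q)}(1/\delta)$ in every dimension. The part to discard can be found efficiently. The learning guarantee extends to unknown polynomial images of Gaussians and random signs, and to their restrictions to unknown events.

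## 1. Introduction

Training data often contains examples that are mislabeled, corrupted, or planted by an adversary. A basic test case for learning from such data is the class of *polynomial threshold functions* (PTFs), which includes linear classifiers, quadratic discriminants and polynomial-kernel machines. Without noise, PTFs are learned by linear programming. When an $\eta$ fraction of the sample is corrupted, error of order $\eta$ is achievable and unavoidable (Bshouty et al., 2002). The difficulty is to approach this error efficiently.

Earlier algorithms fall into four families.

- *Polynomial regression* attains the optimal error up to an additive $\epsilon$ under label noise, but takes time $d^{\mathrm{poly}(1/\epsilon)}$ (Kalai et al., 2008; Kane, 2011; Pesenti et al., 2026).
- *Chow-parameter methods* run in polynomial time, with an error whose dependence on $\eta$ worsens with the degree (Diakonikolas et al., 2018; Diakonikolas and Kane, 2019).
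- *Localization* conditions on the region where the current hypothesis is uncertain. It gives error $O(\eta)$ for Gaussian halfspaces (Awasthi et al., 2017; Diakonikolas et al., 2018) and $O_{q,c}(\eta^{1-c})$ for Gaussian PTFs (Diakonikolas et al., 2024).
- *Reweighting methods* learn under arbitrary dense parts of the marginal. They have been developed for halfspaces and for functions of a few linear forms (Diakonikolas et al., 2026a,b).

This work leaves the following question open, already for $q=2$ and Gaussian data: *can low-degree PTFs be learned in polynomial time with error $\widetilde O(\eta)$?* We answer it positively for every degree, under both the Gaussian and the hypercube. Table 1 compares the guarantees.

**Table 1.** Error achieved in time polynomial in $d$ and $1/\eta$, for fixed degree.

| Reference | Degree | Marginal | Error |
|---|---|---|---|
| Diakonikolas et al. (2018) | any $q$ | Gaussian | $\widetilde O_q(\eta^{1/(q+1)})$ |
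| Diakonikolas et al. (2024) | any $q$ | Gaussian | $O_{q,c}(\eta^{1-c})$ |
| Diakonikolas and Kane (2019) | any $q$ | hypercube | $o(1)$ as $\eta\to0$ |
| Chandrasekaran et al. (2026) | $1$ | hypercube | $\eta^{\Omega(1)}$ |
| arXiv:2612.31815 (2026) | $1$ | hypercube | $\widetilde O(\eta)$ |
| **This paper** | **any $q$** | **both** | $O_q(\eta\log^{6q+1}(1/\eta))$ |

Our algorithm corrects its hypothesis using the average of its own mistakes. This average resists corruption if the target polynomial has light tails on the set of mistakes. Section 3 shows that this can fail badly. Section 4.1 shows that it can always be repaired by discarding a small part of the set. The proof restricts the problem to a random subspace of polylogarithmic dimension, and it uses neither a decomposition theorem nor an anti-concentration inequality for polynomials. Section 4.2 derives the learning algorithm.

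Our contributions are the following.

- A proper polynomial-time learner for PTFs with near-linear error, tolerating adaptive corruption of both points and labels (Theorem 5, Corollaries 6 and 7).
- A dimension-free hypercontractivity theorem for arbitrary dense subsets of the hypercube and of Gaussian space, with an efficient filter (Theorems 2 and 3, Corollary 4).
- A lower bound showing that the exponent $O(q)$ in that theorem has the right order (Proposition 1).

## 2. Preliminaries

**Polynomial threshold functions.** Let $\phi(x)\in\mathbb R^N$ list the $N=\binom{d+q}{q}$ monomials of degree at most $q$ in $x\in\mathbb R^d$. We write $p_w(x)=w\cdot\phi(x)$ and $h_w=\operatorname{sign}(p_w)$, with $\operatorname{sign}(0)=1$.

**Contamination.** Fix a marginal $D$ and a target $w^*$. Let $P^*$ be the law of $(x,h_{w^*}(x))$ for $x\sim D$. An *$\eta$-corrupted sample* is an i.i.d. sample from $P^*$ in which an adversary, after seeing it, replaces at most an $\eta$ fraction of the examples arbitrarily. This is the nasty noise, or strong contamination, model. The error of $w$ is $D(h_w\ne h_{w^*})$.

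**Marginals.** Throughout, $Z$ is a finite vector of independent variables, each a uniform sign or a standard Gaussian. A measure $D$ on $\mathbb R^d$ is *$(r,M)$-generated*, for $r,M\ge1$, if
$$D\le M\cdot\operatorname{law}(\Gamma(Z))$$
for some polynomial map $\Gamma$ of degree at most $r$. The learner knows $r$ and $M$, but not $\Gamma$ or the length of $Z$.

All Gaussians and the uniform distribution on $\{\pm1\}^d$ are $(1,1)$-generated. Products of exponential or Laplace distributions are $(2,1)$-generated. Conditioning on an event of probability $\alpha$ multiplies $M$ by $1/\alpha$.

**Precision.** The target has *precision* $b\ge1$ if $\|w^*\|\le1$ and
$$D\big(\|\phi(x)\|\le2^b\ \text{ and }\ |p_{w^*}(x)|\ge2^{-b}\big)\ge1-\eta .$$
This parameter plays the role of bit complexity in linear programming. It affects the sample size and running time, but not the error.

**Statistical queries.** A query to a distribution $P$ is a function with values in $[-1,1]$. It is answered by its expectation under $P$, up to a tolerance $\tau$. We describe our algorithms through such queries. Lemma 11 implements them from a corrupted sample.

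**Pseudo-expectations.** A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $8$ in $u\in\mathbb R^N$ such that
$$\widetilde{\mathbb E}[1]=1,\qquad \widetilde{\mathbb E}[a^2]\ge0\quad(\deg a\le4),\qquad \widetilde{\mathbb E}[(\|u\|^2-1)a]=0\quad(\deg a\le6).$$
Evaluation at a unit vector is an example. Every monomial has pseudo-expectation in $[-1,1]$, and $0\le\widetilde{\mathbb E}(u\cdot\psi)^4\le\|\psi\|^4$ for every $\psi\in\mathbb R^N$. A linear objective can be maximized over pseudo-expectations to a given additive accuracy in polynomial time, by semidefinite programming. We treat real arithmetic and eigendecompositions as exact.

Finally, for an absolute constant $C_1$ fixed in Appendix C.1, we put
$$B(k,K)=(C_1k)^{4k}K^{6k+1}.$$

## 3. Counterexamples for moment bounds on dense sets

For a weight function $f$ with values in $[0,1]$, define
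$$\operatorname{kurt}_q(f)=\sup_{p}\ \frac{\mathbb E_D[f]\ \mathbb E_D[fp^4]}{\mathbb E_D[fp^2]^2},$$
where $p$ ranges over polynomials of degree at most $q$ with $\mathbb E_D[fp^2]>0$. For the Gaussian and the hypercube, hypercontractivity gives $\operatorname{kurt}_q(1)\le9^q$. We need a similar bound on the set of mistakes of a hypothesis.

**Conditioning alone fails.** Let $A\subset\{\pm1\}^d$ consist of the half-cube $\{x_1=1\}$ and one more point. Then $A$ has measure above $1/2$, yet $p=1-x_1$ shows that $\operatorname{kurt}_1(1_A)>2^{d-1}$. So some mass must be discarded. Discarding it can make other polynomials nearly vanish and thereby create new outliers. The main difficulty is to show that this process stops before it consumes the set.

**Discarding cannot give a constant bound.**

**Proposition 1 (Negative result for reweighting).** *Let $D$ be uniform on $\{\pm1\}^d$, with $d\ge q$. There is a set $A$, of measure $\delta$ say, such that every $0\le f\le1_A$ with $\mathbb E_Df\ge\delta/2$ satisfies*
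$$\operatorname{kurt}_q(f)\ge\tfrac12(d/q)^q\ge\tfrac12\big(\log_2(1/\delta)/q\big)^q .$$

The set is a Hamming ball of radius $q$ (Appendix C.5). The next section gives an upper bound of the same form, with exponent $O(q)$.

## 4. Learning with near-linear error

### 4.1 Filtering dense distributions

A natural way to remove heavy tails is to find a pseudo-expectation with a large fourth moment and to down-weight each point in proportion to its contribution. Our first theorem bounds the total mass that such steps can remove. The polynomials may be renormalized between steps, and there may be any number of steps.

**Theorem 2 (Dimension-free removal bound).** *Let $\sigma\in(0,1]$, $K\ge\max\{2,\ln(1/\sigma)\}$, $k\ge1$ and $\Theta>0$. Let $1\ge F_1\ge\dots\ge F_{T+1}\ge0$ be functions of $Z$ with $\mathbb EF_1\le\sigma$. For $t\le T$, let $\psi_t$ be a polynomial map of degree at most $k$ from the range of $Z$ to $\mathbb R^N$, let $\widetilde{\mathbb E}_t$ be a pseudo-expectation, and put $s_t=\widetilde{\mathbb E}_t(u\cdot\psi_t)^4$. Assume that for all $t\le T$,*

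*(a) $\mathbb E[F_t\psi_t\psi_t^\top]\preceq\sigma I$;*

*(b) $\mathbb E[F_ts_t]\ge\sigma B(k,K)$;*

*(c) $F_{t+1}\le F_t(1-s_t/\Theta)$.*

*Then $\sum_{t\le T}\mathbb E[F_ts_t]/\Theta\le\sigma/20$.*

The proof (Appendix C.1) runs the removal process on many copies of $Z$ at once. The copies are weakly correlated in pairs, yet they all lie in a subspace of dimension $O(k^2K^3)$. Weak correlation implies that a removed copy is usually an outlier among the copies still present. Low dimension implies that only $K^{O(k)}$ copies can be successive outliers. Comparing the two counts bounds the probability of removal.

We now describe the filter. It has query access to a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. Its inputs are $B\ge1$, numbers $\delta,\lambda\in(0,1]$, and a weight function $f_0(x,y)\in[0,1]$ that vanishes when $\|\phi(x)\|>2^b$ and satisfies $\mathbb E_Pf_0\le\delta$. Write
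$$\mathcal E_f[g]=\delta^{-1}\mathbb E_P[fg],\qquad \Sigma_f=\mathcal E_f[\phi\phi^\top]+\lambda I,$$
$$J=\Big\lceil N\log_2\frac{4^b+1}{\lambda}\Big\rceil+1,\qquad R=20JN .$$

**Filter.** Start from $f=f_0$ and $H=(4^b+1)I$, and repeat the following phase.

1. Put $\psi=H^{-1/2}\phi$. Set $f$ to zero wherever $\|\psi\|^2>R$.
2. Estimate all degree-four moments of $\psi$ under $\mathcal E_f$ to accuracy $N^{-4}$. Find a pseudo-expectation that maximizes, to within $1$, the resulting estimate of $\mathcal E_f[s]$, where $s=\widetilde{\mathbb E}(u\cdot\psi)^4$. If its estimated value exceeds $2B+1$, replace $f$ by $f\cdot(1-s/R^2)$ and repeat this step.
3. Compute a symmetric estimate $\widehat S$ of $H^{-1/2}\Sigma_fH^{-1/2}$ with operator-norm error at most $1/(16N)$. If $\widehat S\succeq\frac5{16}I$, return $(f,H)$. Otherwise replace $H$ by $H^{1/2}\big(\widehat S+\frac1{16N}I\big)H^{1/2}$.

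**Theorem 3 (Guarantee for the filter).** *Suppose that $P=P_{\mathrm g}+P_{\mathrm b}$ for nonnegative measures, where the $x$-marginal of $P_{\mathrm g}$ is $(r,M)$-generated and $P_{\mathrm b}$ has mass at most $\delta/100$. Let $K\ge\max\{2,\ln(M/\delta)\}$ and $B=B(qr,K)$. The filter makes $\mathrm{poly}(R)$ queries of tolerance $\delta/\mathrm{poly}(R)$, runs in time $\mathrm{poly}(R)$, and returns $0\le f\le f_0$ and $H$ such that*

*(i) $\mathbb E_Pf\ge\mathbb E_Pf_0-\delta/4$;*

*(ii) $\Sigma_f\preceq H\preceq4\Sigma_f$, and $\|H^{-1/2}\phi\|^2\le R$ wherever $f>0$;*

*(iii) $\mathcal E_f[p_w^4]\le80B\,(w^\top\Sigma_fw)^2$ for every $w\in\mathbb R^N$.*

The proof (Appendix C.2) charges each down-weighting step either to the corrupted mass or to Theorem 2. The constant in (iii) does not depend on $d$, $b$ or $\lambda$. Passing to a limit therefore gives a purely structural statement.

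**Corollary 4 (Hypercontractivity on dense sets).** *Let $D$ be Gaussian or uniform on $\{\pm1\}^d$, and let $D(A)=\delta>0$. There is $0\le f\le1_A$ with $\mathbb E_Df\ge3\delta/4$ and*
$$\operatorname{kurt}_q(f)\le80\,B\big(q,\,2+\ln(1/\delta)\big).$$

### 4.2 A proper learning algorithm

**Theorem 5 (Robust learning of PTFs).** *Let $\eta,\gamma\in(0,1)$, let $D$ be an $(r,M)$-generated distribution, and let the target have precision $b$. There is an algorithm that takes $q,r,M,b,\eta,\gamma$ and an $\eta$-corrupted sample of size $\mathrm{poly}(N,b,1/\eta)\log(2/\gamma)$, and runs in time polynomial in that size. With probability at least $1-\gamma$, it returns $w\in\mathbb R^N$ with*
$$D(h_w\ne h_{w^*})\le C\,B\big(qr,\ 2+\ln(M/\eta)\big)\,\eta .$$
*The constant $C$ and the degrees of the polynomials are absolute.*

The algorithm (Appendix C.3) is the ellipsoid method. Given a candidate $w$ with many mistakes, it filters them and averages $y\phi(x)$ over what remains. This average has nonpositive inner product with $w$. By Theorem 3, the corrupted examples carry only a small part of $\mathcal E_f|p_{w^*}|$, so the average has positive inner product with $w^*$. It therefore defines a cutting plane.

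For the two standard marginals, the precision assumption is automatic.

**Corollary 6 (Gaussian and Boolean marginals).** *Let $D$ be the standard Gaussian or the uniform distribution on $\{\pm1\}^d$. Degree-$q$ PTFs are properly learnable from an $\eta$-corrupted sample, with probability $1-\gamma$ and in time $\mathrm{poly}(N,1/\eta,\log(2/\gamma))$, to error*
$$(Cq)^{4q}\,\eta\,\big(2+\ln(1/\eta)\big)^{6q+1}.$$

In the agnostic model, examples are i.i.d. from a distribution with marginal $D$ and arbitrary labels. Let $\mathrm{opt}$ be the infimum of the error over degree-$q$ PTFs.

**Corollary 7 (Agnostic learning).** *For the same marginals and any $\epsilon\in(0,1/2)$, put $\alpha=\mathrm{opt}+\epsilon$. Without knowing $\mathrm{opt}$, one can find, with probability $1-\gamma$ and in time $\mathrm{poly}(N,1/\epsilon,\log(2/\gamma))$, a degree-$q$ PTF with error at most $(Cq)^{4q}\,\alpha\,(2+\ln(1/\alpha))^{6q+1}$.*

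Both corollaries are proved in Appendix C.4.

## 5. Conclusion

Low-degree PTFs can be properly learned in polynomial time with error within a polylogarithmic factor of the corruption rate. One proof covers the Gaussian, the hypercube, and dense parts of their polynomial images.

We do not obtain error $O_q(\eta)$, which is known for Gaussian halfspaces. By Proposition 1, a better version of Corollary 4 cannot remove the logarithms on the hypercube, although the exponent $6q+1$ may be improvable. Proposition 1 is not a lower bound for learning. Our proof also does not cover general log-concave marginals.

## Appendix A. Related work

The closest result is that of Diakonikolas et al. (2024). They run a robust perceptron and recurse on the points that it leaves unclassified. To make the recursion work, they partition sets defined by polynomial inequalities into pieces on which polynomials are concentrated and anti-concentrated. Their method is specific to the Gaussian and is improper. We also restore moment bounds on a small set, but we do so by discarding mass, and the set can be arbitrary.

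Diakonikolas et al. (2026a) learn halfspaces under dense parts of log-concave distributions in polynomial time, losing polylogarithmic factors. This is a degree-one counterpart of Theorem 5. Diakonikolas et al. (2026b) obtain error $(1+c)\,\mathrm{opt}+\epsilon$ for functions of a few halfspaces, with quasi-polynomial dependence on $1/\epsilon$. These results do not apply to general PTFs, which depend on all $d$ directions and whose feature vector $\phi(x)$ is not log-concave. Some loss relative to $\mathrm{opt}+\epsilon$ is needed in polynomial time, under cryptographic assumptions (Diakonikolas et al., 2023).

Several ingredients of our algorithm are classical. Outlier removal with rescaling, and averaging over misclassified points, go back to Blum et al. (1998); see also Cohen (1997) and Dunagan and Vempala (2004). The outlier bounds in those papers grow with the dimension. Filtering for corrupted data is due to Klivans et al. (2009) and Diakonikolas et al. (2016). The use of sum-of-squares moment bounds in robust estimation is due to Hopkins and Li (2018) and Kothari et al. (2018).

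In the analysis, the random bucketing of coordinates in Lemma 8 comes from work on noise sensitivity (Peres, 2004; Diakonikolas et al., 2014). The principle that random subspaces sample dense sets well appears in Klartag and Regev (2011). Lemma 9 is a determinant argument of a standard kind. Lemma 10 adapts the sum-of-squares proof of small-set expansion of Barak et al. (2012) to a reweighted measure. Lemma 11 is a case of a result of Blanc et al. (2022). The new step is Theorem 2, which combines these tools to make outlier removal for polynomials independent of the dimension.

## Appendix B. Useful lemmas

Two copies $Z,Z'$ are *$\rho$-correlated* if the pairs $(Z_a,Z'_a)$ are independent, each pair has correlation $\rho$, and the Gaussian pairs are jointly Gaussian. For square-integrable $G$, let $G^{=\ell}$ be the degree-$\ell$ part of its Fourier–Hermite expansion. We use three known facts.

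**(F1)** For $\rho$-correlated copies, $\mathbb E[G(Z)G(Z')]=\sum_{\ell\ge0}\rho^\ell\,\mathbb E[(G^{=\ell})^2]$ (O'Donnell, 2014).

**(F2)** If $W$ is a polynomial of degree at most $j$ in $Z$ and $K\ge2$, then $\|W\|_K\le(K-1)^{j/2}\|W\|_2$ (O'Donnell, 2014, Theorem 9.21). Combining the case $K=4$ with $\|W\|_2\le\|W\|_1^{1/3}\|W\|_4^{2/3}$ gives $\|W\|_2\le3^j\|W\|_1$.

**(F3)** Let $g_u$ be a polynomial of degree at most $\ell$ in $Z$ whose coefficients are quadratic polynomials in $u$. Then every pseudo-expectation satisfies
$$\widetilde{\mathbb E}\,\mathbb E[g_u^4]\le9^\ell\,\widetilde{\mathbb E}\big[(\mathbb Eg_u^2)^2\big].$$
This is the sum-of-squares Bonami lemma (Barak et al., 2012, Lemma 5.1), applied to the degree-four pseudo-expectation induced on the coefficients.

Facts (F2) and (F3) are usually stated for signs. To include Gaussians, replace each by a normalized sum of many signs. Degrees do not increase, and all moments converge.

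### B.1 Many weakly correlated copies in a small subspace

**Lemma 8.** *Let $\rho_0\in(0,1)$, $L\ge2$ and $n\ge4\rho_0^{-2}\ln L$. There are fixed vectors $\xi_1,\dots,\xi_L\in\{\pm1\}^n$ and a random linear map $V$ such that each $Z_i=V\xi_i$ has the law of $Z$, and for $i\ne j$ the pair $(Z_i,Z_j)$ is $\rho_{ij}$-correlated with $|\rho_{ij}|\le\rho_0$.*

*Proof.* Choose the $\xi_i$ independently and uniformly, and put $\rho_{ij}=\xi_i\cdot\xi_j/n$. By Hoeffding's inequality, some $|\rho_{ij}|$ exceeds $\rho_0$ with probability less than $L^2e^{-\rho_0^2n/2}\le1$. Fix a choice for which none does.

Choose the rows of $V$ independently. For a Gaussian coordinate, the row is distributed as $\mathcal N(0,I_n/n)$. For a sign coordinate, it is a uniformly random standard basis vector times an independent uniform sign. In both cases, the corresponding coordinates of $V\xi_i$ and $V\xi_j$ have the required joint law. ∎

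### B.2 Sequences of outliers are short

**Lemma 9.** *Let $a_1,\dots,a_T\in\{\pm1\}^m$. Suppose that for each $i$ there is a linear functional $c_i$ with $c_i(a_i)^2>\sum_{j<i}c_i(a_j)^2$. Then $T\le4m\log_2(2m)$.*

*Proof.* Let $\mathcal I$ be the set of $i$ such that $a_i$ is not in the span of its predecessors, and let $m'=|\mathcal I|\le m$. Let $\bar a_j\in\mathbb R^{m'}$ be the coordinates of $a_j$ in the basis $(a_i)_{i\in\mathcal I}$. Put
$$A_i=I+\sum_{j\le i,\ j\notin\mathcal I}\bar a_j\bar a_j^\top ,$$
so that $A_0=I$ and $A_T=\sum_{j\le T}\bar a_j\bar a_j^\top$.

Fix $i\notin\mathcal I$. Redefine $c_i$ to vanish on the basis vectors of index greater than $i$. This does not change its values on $a_1,\dots,a_i$. If $c$ is its coordinate vector, then
$$c^\top A_{i-1}c=\sum_{j<i}c_i(a_j)^2<(c\cdot\bar a_i)^2\le(c^\top A_{i-1}c)\,(\bar a_i^\top A_{i-1}^{-1}\bar a_i).$$
Hence $\bar a_i^\top A_{i-1}^{-1}\bar a_i>1$, and $\det A_i>2\det A_{i-1}$. It follows that $\det A_T\ge2^{T-m}$.

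By the Cauchy–Binet formula, $\det A_T$ is the sum, over index sets $S$ of size $m'$, of the Gram determinant of $(a_j)_{j\in S}$ divided by that of $(a_j)_{j\in\mathcal I}$. The numerator is at most $m^{m'}$ by Hadamard's inequality, and the denominator is a positive integer. Thus $2^{T-m}\le(Tm)^m$.

With $\theta=T/m$, this reads $2^\theta\le2\theta m^2$. If $\theta\ge4$, then $\theta\le2^{\theta/2}$, so $\theta\le2\log_2(2m^2)$. In all cases $\theta\le4\log_2(2m)$. ∎

### B.3 Large values do not survive noise

**Lemma 10.** *Let $K\ge2$. Let $\omega$ be a function of $Z$ with $0\le\omega\le e^K$ and $\mathbb E\omega\le1$. Let $\psi$ be a polynomial map with $\mathbb E[\omega\psi\psi^\top]\preceq I$. For a pseudo-expectation $\widetilde{\mathbb E}$, put*
$$\kappa(z,z')=\widetilde{\mathbb E}\big[(u\cdot\psi(z))^2(u\cdot\psi(z'))^2\big],\qquad\beta=\mathbb E[\omega(Z)\kappa(Z,Z)].$$
*If $Z,Z'$ are $\rho$-correlated with $|\rho|\le1/(54K)$, then*
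$$\mathbb E[\omega(Z)\omega(Z')\kappa(Z,Z')]\le4\sqrt\beta .$$

*Proof.* Write $\pi_u=u\cdot\psi$ and $Y_\ell(u)=\mathbb E\big[((\omega\pi_u^2)^{=\ell})^2\big]$. The functional $\widetilde{\mathbb E}$ is linear on a finite-dimensional space, so it commutes with expectations and convergent sums. By (F1), the quantity to be bounded is $\sum_\ell\rho^\ell\,\widetilde{\mathbb E}Y_\ell$.

Fix $\ell$, and put $g_u=(\omega\pi_u^2)^{=\ell}$ and $Y=Y_\ell$. The coefficients of $g_u$ are quadratic in $u$, and
$$Y=\mathbb E[g_u^2]=\mathbb E[\omega\pi_u^2g_u].$$

With $Z''$ an independent copy of $Z$,
$$\mathbb E[\omega\pi_u^2]\,\mathbb E[\omega\pi_u^2g_u^2]-Y^2=\tfrac12\,\mathbb E\Big[\omega(Z)\omega(Z'')\,\pi_u(Z)^2\pi_u(Z'')^2\big(g_u(Z)-g_u(Z'')\big)^2\Big].$$
The right side is an average of squares of polynomials of degree at most four in $u$. So is $(\|u\|^2-\mathbb E[\omega\pi_u^2])\,\mathbb E[\omega\pi_u^2g_u^2]$, because its first factor is a positive semidefinite quadratic form. Adding the two expressions and applying $\widetilde{\mathbb E}$ gives the first inequality in
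$$\widetilde{\mathbb E}Y^2\le\widetilde{\mathbb E}\,\mathbb E[\omega\pi_u^2g_u^2]\le\sqrt\beta\,\big(\widetilde{\mathbb E}\,\mathbb E[\omega g_u^4]\big)^{1/2}.\tag{1}$$
The second is Cauchy–Schwarz for the form $(a,a')\mapsto\widetilde{\mathbb E}\,\mathbb E[\omega aa']$, which is positive semidefinite on functions of degree at most four in $u$.

Now $W(z)=\widetilde{\mathbb E}[g_u(z)^4]$ is an ordinary nonnegative polynomial of degree at most $4\ell$. Also $\|\omega\|_{K/(K-1)}\le\|\omega\|_\infty^{1/K}\|\omega\|_1^{1-1/K}\le e$. By Hölder's inequality, (F2) and (F3),
$$\mathbb E[\omega W]\le e\,\|W\|_K\le e\,K^{2\ell}\,3^{4\ell}\,\mathbb EW\le e\,(27K)^{2\ell}\,\widetilde{\mathbb E}Y^2 .$$
Substituting in (1) gives
$$0\le\widetilde{\mathbb E}Y\le(\widetilde{\mathbb E}Y^2)^{1/2}\le\sqrt{e\beta}\,(27K)^\ell .$$
Since $27K|\rho|\le1/2$, the series is at most $2\sqrt{e\beta}\le4\sqrt\beta$. ∎

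### B.4 Answering queries from a corrupted sample

**Lemma 11.** *Consider a deterministic algorithm that makes at most $Q$ queries, and let $\tau\in(0,1)$. Answer each query by its mean on a fixed $\eta$-corrupted sample, rounded to the nearest multiple of $\tau/2$. Suppose that the sample size is at least $C\tau^{-2}(Q\log(2/\tau)+\log(2/\gamma))$. Then, with probability at least $1-\gamma$, there is a single distribution $P$ with $d_{\mathrm{TV}}(P,P^*)\le\eta$ for which all answers are correct to within $\tau$.*

*Proof.* There are at most $(6/\tau)^Q$ sequences of answers. Each determines a vector $\Psi$ of $Q$ queries, padded with zeros if the algorithm stops early. Consider the functions $\max\{a\cdot\Psi,t\}$ with $\|a\|_1\le1$ and $|t|\le1$. Apply Hoeffding's inequality to a net of $(C/\tau)^{Q+1}$ pairs $(a,t)$ for each $\Psi$. With probability $1-\gamma$, the means of all these functions on the *clean* sample are within $\tau/4$ of their means under $P^*$. Assume this event.

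Let $\Psi$ be the queries actually asked, and let $\widehat\Psi$ be their means on the corrupted sample. Fix $a$ with $\|a\|_1\le1$. Put $g=a\cdot\Psi$, and let $t$ be an $\eta$-quantile of $g$ under $P^*$. Replacing an example increases its value of $\max\{g,t\}$ by at most $\sup g-t$. Therefore
$$a\cdot\widehat\Psi\le\mathbb E_{P^*}\max\{g,t\}+\eta(\sup g-t)+\tau/4 .$$
Move the mass $\eta$ of $P^*$ on which $g$ is lowest to a near-maximizer of $g$. The resulting mean of $g$ is arbitrarily close to the sum of the first two terms. Thus
$$a\cdot\widehat\Psi\le\sup_{P:\ d_{\mathrm{TV}}(P,P^*)\le\eta}a\cdot\mathbb E_P\Psi+\tau/4\qquad\text{whenever }\|a\|_1\le1 .$$
The vectors $\mathbb E_P\Psi$ form a convex set. By separation, $\widehat\Psi$ is within $\ell_\infty$-distance $\tau/4$ of its closure, and hence within $\tau/2$ of one of its points. Rounding adds at most $\tau/4$. ∎

## Appendix C. Proofs of the main results

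### C.1 Proof of the removal bound (Theorem 2)

**Parameters.** For an absolute constant $C_0$, put
$$n=\lceil C_0k^2K^3\rceil,\qquad m=(n+1)^k,\qquad T_0=4m\log_2(2m),\qquad L=\lceil40T_0/\sigma\rceil .$$
Since $T_0\le4m^2$, we have $\ln L\le K+6+2k\ln(n+1)=O(k^2K\ln C_0)$. We can therefore fix $C_0$ so that $n\ge4(54K)^2\ln L$.

Next, $m^2\le(3C_0)^{2k}k^{4k}K^{6k}$ and $\log_2^2(2m)=O(k^3K)$. We can therefore fix $C_1$ so that
$$B(k,K)\ge(320\,T_0)^2.\tag{2}$$

Take $Z_i=V\xi_i$, for $i\le L$, from Lemma 8 with $\rho_0=1/(54K)$. Let $U_1,\dots,U_L$ be uniform on $[0,1]$, independent of each other and of $V$. Define
$$\kappa_t(z,z')=\widetilde{\mathbb E}_t\big[(u\cdot\psi_t(z))^2(u\cdot\psi_t(z'))^2\big]\ge0,\qquad\beta_t=\mathbb E[F_ts_t]/\sigma .$$
Thus $\kappa_t(z,z)=s_t(z)$, and $\beta_t\ge B(k,K)$ by (b).

Call $i$ *present at time $t$* if $U_i\le F_t(Z_i)$. Call it *removed at time $t$* if
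$$F_t(Z_i)\big(1-s_t(Z_i)/\Theta\big)<U_i\le F_t(Z_i).$$
By (c), these intervals lie in $[0,1]$ and are disjoint for different $t$. So each index is removed at most once, and it is removed at time $t$ with probability $\sigma\beta_t/\Theta$.

An index $i$ removed at time $t$ is *isolated* if
$$\kappa_t(Z_i,Z_i)>\sum_{j\ne i\text{ present at time }t}\kappa_t(Z_i,Z_j).\tag{3}$$

**At most $T_0$ indices are isolated.** Fix an outcome, and let $i$ be isolated with removal time $t$. We have $\kappa_t(Z_i,z)=\psi_t(z)^\top A\psi_t(z)$, where
$$A=\widetilde{\mathbb E}_t\big[(u\cdot\psi_t(Z_i))^2uu^\top\big]\succeq0 .$$
Write $A$ as a sum of positive semidefinite matrices of rank one. Inequality (3) must hold for at least one summand. So there is a polynomial $p$ of degree at most $k$ with
$$p(Z_i)^2>\sum_{j\ne i\text{ present at time }t}p(Z_j)^2 .$$

Put $a_j=(1,\xi_j)^{\otimes k}\in\{\pm1\}^m$. Since $V$ is linear, there is a linear functional $c$ such that $p(Z_j)=p(V\xi_j)=c(a_j)$ for all $j$.

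List the isolated indices in nonincreasing order of removal time. Every index listed before $i$ is present when $i$ is removed. The corresponding vectors $a_j$ therefore satisfy the hypothesis of Lemma 9, and there are at most $T_0$ of them.

**A removed index is isolated with probability at least one half.** Condition on $V$. Index $i$ is removed at time $t$ with probability $F_t(Z_i)s_t(Z_i)/\Theta$. Suppose that this is positive. Inequality (3) does not involve $U_i$, and by Markov's inequality it fails with probability at most
$$\frac1{s_t(Z_i)}\sum_{j\ne i}F_t(Z_j)\,\kappa_t(Z_i,Z_j).$$
Multiplying the two probabilities and averaging over $V$ gives
$$\Pr(i\text{ is removed at time }t\text{ and is not isolated})\le\frac1\Theta\sum_{j\ne i}\mathbb E\big[F_t(Z_i)F_t(Z_j)\kappa_t(Z_i,Z_j)\big].$$

Lemma 10 applies to $\omega=F_t/\sigma$, by (a) and because $\mathbb EF_t\le\sigma$ and $1/\sigma\le e^K$. It bounds each term of the sum by $4\sigma^2\sqrt{\beta_t}$. Using $(L-1)\sigma\le40T_0$ and then (2), the right side is at most
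$$\frac{160\,T_0\,\sigma\sqrt{\beta_t}}{\Theta}\le\frac12\cdot\frac{\sigma\beta_t}{\Theta}.$$

**Conclusion.** The expected number of isolated indices is at least $\frac L2\sum_t\sigma\beta_t/\Theta$ and at most $T_0$. Therefore
$$\sum_t\frac{\mathbb E[F_ts_t]}{\Theta}\le\frac{2T_0}{L}\le\frac{\sigma}{20}.\qquad∎$$

### C.2 Proof of the filter guarantee (Theorem 3)

**Number of phases.** We show that $\lambda I\preceq\Sigma_f\preceq H$ throughout. This holds initially, since $\mathcal E_{f_0}[1]\le1$, $\lambda\le1$, and $\|\phi\|\le2^b$ on the support of $f_0$. Steps 1 and 2 only decrease $f$. They keep it nonnegative, because $0\le s\le R^2$ on its support.

In step 3, let $S=H^{-1/2}\Sigma_fH^{-1/2}\preceq I$. Then
$$S\preceq\widehat S+\tfrac1{16N}I\preceq\big(1+\tfrac1{8N}\big)I .$$
The first inequality shows that an update of $H$ preserves the invariant. When an update occurs, the middle matrix has an eigenvalue below $3/8$. So $\det H$ is multiplied by at most $\frac38e^{1/8}<\frac12$. Since $\det H\ge\lambda^N$, there are at most $J$ phases.

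**Number of updates in step 2.** For every pseudo-expectation, the estimate of $\mathcal E_f[s]$ is within $1$ of its true value. Hence $\mathcal E_f[s]\ge2B$ at each update, and $\mathcal E_f[1]$ drops by at least $2B/R^2$. There are at most $R^2$ updates in total.

Every query is $f$ times a monomial of degree at most four in $\psi/\sqrt R$. Such a function is bounded by $1$, and tolerance $\delta/\mathrm{poly}(R)$ gives the required accuracies. The weight $f$ is $f_0$ times at most $J+R^2$ explicit factors, so the queries can be evaluated efficiently. This proves the complexity bounds.

**Properties (ii) and (iii).** At termination $S\succeq I/4$, which together with step 1 gives (ii). Evaluation at a unit vector is a pseudo-expectation. So when step 2 ends, $\mathcal E_f[(u\cdot\psi)^4]\le2B+3\le5B$ for every unit vector $u$. Thus
$$\mathcal E_f[p_w^4]\le5B(w^\top Hw)^2\le80B(w^\top\Sigma_fw)^2 .$$

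**Property (i).** We bound the total decrease of $\mathcal E_f[1]$. The invariant gives $\mathcal E_f\|\psi\|^2\le N$. By Markov's inequality, each execution of step 1 removes at most $N/R$, for a total of at most $1/20$.

An update in step 2 removes $(\beta_{\mathrm g}+\beta_{\mathrm b})/R^2$, where
$$\beta_{\mathrm g}=\delta^{-1}\!\int fs\,dP_{\mathrm g},\qquad\beta_{\mathrm b}=\delta^{-1}\!\int fs\,dP_{\mathrm b}.$$
Updates with $\beta_{\mathrm b}\ge\beta_{\mathrm g}$ remove at most twice what they remove from $P_{\mathrm b}/\delta$. Their total is at most $1/50$.

Number the other updates $t=1,\dots,T$. Let $f_t,H_t,s_t$ be the values just before update $t$, and let $f_{T+1}$ be the final weight. Each of these updates has $\beta_{\mathrm g}\ge B$.

Let $\mu=\operatorname{law}(\Gamma(Z))$. Since the $x$-marginal of $P_{\mathrm g}$ is at most $M\mu$, we can write $P_{\mathrm g}(dx,\{y\})=M\chi(x,y)\,\mu(dx)$, with $\chi\ge0$ and $\chi(x,1)+\chi(x,-1)\le1$. Define
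$$\sigma=\delta/M,\qquad F_t(z)=\sum_{y}\chi(\Gamma(z),y)\,f_t(\Gamma(z),y),\qquad\psi_t(z)=H_t^{-1/2}\phi(\Gamma(z)).$$
For every integrable function $g$ of $x$,
$$\delta^{-1}\!\int f_tg\,dP_{\mathrm g}=\sigma^{-1}\,\mathbb E\big[F_t(Z)\,g(\Gamma(Z))\big].$$

We check the hypotheses of Theorem 2 with $k=qr$ and $\Theta=R^2$. The functions $F_t$ decrease, take values in $[0,1]$, and have mean at most $\sigma$. Condition (a) follows from $\Sigma_{f_t}\preceq H_t$ and $P_{\mathrm g}\le P$. Condition (b) is $\beta_{\mathrm g}\ge B$. Condition (c) follows from the update rule, since later steps only decrease $f$.

By Theorem 2, the sum of $\beta_{\mathrm g}/R^2$ over these updates is at most $1/20$. They therefore remove at most $1/10$. The total decrease is at most $\frac1{20}+\frac1{50}+\frac1{10}<\frac14$. ∎

### C.3 Proof of the learning guarantee (Theorem 5)

Put
$$K=2+\ln(M/\eta),\qquad B=B(qr,K),\qquad\Lambda=320B,$$
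$$\delta=32\Lambda\eta,\qquad\lambda=4^{-b}/128,\qquad\zeta=1/(20\sqrt\Lambda).$$
We will achieve error at most $2\delta$, so we may assume that $\delta\le1/2$. In particular, $\Lambda\le1/\eta$. Suppose first that all queries are answered for a distribution $P$ with $d_{\mathrm{TV}}(P,P^*)\le\eta$.

**The algorithm.** Run the central-cut ellipsoid method, starting from the ball of radius $2$ about the origin in $\mathbb R^N$. At a center $w$, proceed as follows.

1. Let $\iota(x,y)$ be the indicator that $yp_w(x)\le0$ and $\|\phi(x)\|\le2^b$. Obtain an estimate $\hat\iota$ of $\mathbb E_P\iota$ to within $\delta/10$. If $\hat\iota\le\delta$, output $w$.
2. Otherwise run the filter on $f_0=\frac{3\delta}{4\hat\iota}\,\iota$, obtaining $(f,H)$.
3. Let $c=\mathcal E_f[y\phi]$. Obtain $\hat c$ with $\|H^{-1/2}(\hat c-c)\|\le\zeta$.
4. Write $\|v\|_H=(v^\top Hv)^{1/2}$. Put $c'=\hat c-\zeta Hw/\|w\|_H$, or $c'=\hat c$ if $w=0$. Keep the half-space $\{v:c'\cdot(v-w)\ge0\}$.

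By Theorem 3(ii), step 3 needs only $N$ queries, of tolerance $\delta\zeta/\sqrt{NR}$.

**The output is accurate.** If $h_w(x)\ne y$, then $yp_w(x)\le0$. So any output has error at most
$$\mathbb E_{P^*}\iota+\eta\le1.1\,\delta+2\eta\le2\delta .$$

**The filter applies.** Let $P_{\mathrm g}$ be the restriction of the common part $\min\{P,P^*\}$ to the set where $yp_{w^*}(x)\ge2^{-b}$ and $\|\phi(x)\|\le2^b$. Its $x$-marginal is at most $D$, so it is $(r,M)$-generated. The remainder $P_{\mathrm b}=P-P_{\mathrm g}$ has mass at most $2\eta\le\delta/100$.

In step 2 we have $0\le f_0\le1$ and $\delta/2\le\mathbb E_Pf_0\le\delta$. Also $K\ge\ln(M/\delta)$. Theorem 3 therefore applies and gives $\mathcal E_f[1]\ge1/4$. At least $1/8$ of this comes from $P_{\mathrm g}$.

**Every cut keeps a ball around the target.** Let $\|v-w^*\|\le2^{-2b-1}$. Then $\|v\|\le2$, and $yp_v(x)\ge2^{-b-1}$ holds $P_{\mathrm g}$-almost everywhere. Put $A=\mathcal E_f[p_v^2]^{1/2}$. We have
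$$A^2\ge4^{-b}/32\ge\lambda\|v\|^2,$$
and hence $v^\top\Sigma_fv\le2A^2$. Theorem 3 now gives
$$\mathcal E_f[p_v^4]\le\Lambda A^4,\qquad\|v\|_H^2\le8A^2 .$$

Two applications of Hölder's inequality yield
$$\mathcal E_f|p_v|\ge\frac{A^3}{\mathcal E_f[p_v^4]^{1/2}}\ge\frac A{\sqrt\Lambda},\qquad\frac1\delta\int f|p_v|\,dP_{\mathrm b}\le\Big(\frac{2\eta}\delta\Big)^{3/4}\Lambda^{1/4}A=\frac A{8\sqrt\Lambda}.$$
Since $yp_v=|p_v|$ under $P_{\mathrm g}$, it follows that
$$c\cdot v=\mathcal E_f[yp_v]\ge\frac A{\sqrt\Lambda}-\frac{2A}{8\sqrt\Lambda}\ge\frac{\|v\|_H}{6\sqrt\Lambda}.$$
Consequently
$$c'\cdot v\ge\Big(\frac1{6\sqrt\Lambda}-2\zeta\Big)\|v\|_H>0 .$$

On the other hand, $yp_w\le0$ wherever $f>0$. So $c\cdot w\le0$, and
$$c'\cdot w=\hat c\cdot w-\zeta\|w\|_H\le0 .$$
Thus $c'\ne0$, and the cut keeps $v$.

**Termination and sampling.** Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$. Every ellipsoid contains a ball of radius $2^{-2b-1}$. The algorithm therefore produces an output after $O(N^2b)$ cuts. Since $R=O(N^2b)$, it makes at most $Q=\mathrm{poly}(N,b)$ queries, of tolerance $\tau=1/\mathrm{poly}(N,b,1/\eta)$.

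Make the algorithm halt if it would exceed $Q$ queries or meets an undefined step, and answer its queries as in Lemma 11. With probability at least $1-\gamma$, all answers in the run are valid for a single $P$ with $d_{\mathrm{TV}}(P,P^*)\le\eta$. The analysis above then applies to that run. It does not halt prematurely, and its output has error at most $2\delta=20480\,B\eta$. ∎

### C.4 Proofs of the corollaries

**Corollary 4.** For each integer $b\ge1$, apply Theorem 3 to $D$ with a constant label, taking $P_{\mathrm b}=0$, $\lambda=2^{-b}$ and $f_0=1_A\cdot1_{\|\phi\|\le2^b}$. A subsequence of the resulting weights converges weakly in $L^2(D)$ to some $0\le f\le1_A$. Polynomials are square-integrable, so (i) and (iii) pass to the limit. They give $\mathbb E_Df\ge3\delta/4$ and
$$\delta\,\mathbb E_D[fp^4]\le80B\,\mathbb E_D[fp^2]^2$$
for every $p$ of degree at most $q$. Since $\mathbb E_Df\le\delta$, the claim follows. ∎

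**Corollary 6.** By Theorem 5 with $r=M=1$, it suffices to show that every PTF has a representation of precision $b=\mathrm{poly}(N)\log(2/\eta)$.

On the hypercube, consider the system $h_{w^*}(x)\,p_w(x)\ge1$ for all $x\in\{\pm1\}^d$. It is feasible: add a small positive constant to $p_{w^*}$ and rescale. Its coefficients are $\pm1$, so by Cramer's rule it has a solution with entries at most $N!$ in absolute value. Normalizing this solution gives $b=O(N\log N)$.

For the Gaussian, take $\|w^*\|=1$, replacing the zero polynomial by $1$ if needed. The matrix $\mathbb E[\phi\phi^\top]$ is positive definite, with integer entries at most $(2q)^q$. Its determinant is at least $1$, so its smallest eigenvalue is at least $(N(2q)^q)^{-N}$. This bounds $\|p_{w^*}\|_2^2$ from below. The inequality $\Pr(|p|\le t\|p\|_2)\le Cq\,t^{1/q}$ of Carbery and Wright (2001), together with Markov's inequality for $\|\phi\|^2$, gives the required $b$. ∎

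**Corollary 7.** We may assume that $\alpha<1/4$. Run the algorithm of Corollary 6 for each $\eta=2^j\epsilon<1$ with $j\ge0$. Choose the best output, to within $\epsilon$, on a validation sample.

One of these values of $\eta$ lies in $[2\alpha,4\alpha]$. Fix a PTF with error at most $\alpha$. By a Chernoff bound, with high probability the sample is an $\eta$-corrupted sample for that target. The corresponding output has error at most $\alpha$ plus the bound of Corollary 6. Enlarging $C$ completes the proof. ∎

### C.5 Proof of the negative result (Proposition 1)

Let $A$ be the set of points with at most $q$ coordinates equal to $-1$. Then $|A|\ge\binom dq\ge(d/q)^q$ and $\delta\ge2^{-d}$.

Consider the polynomials $\prod_{i\in S}\frac{1-x_i}2$ with $|S|\le q$. When sets and points are ordered by size, their values on $A$ form a triangular matrix with unit diagonal. So every function on $A$ agrees with a polynomial of degree at most $q$.

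Choose $x_0$ with $f(x_0)>0$, and let $p$ agree on $A$ with the indicator of $x_0$. Then
$$\operatorname{kurt}_q(f)\ge\frac{\sum_{x\in A}f(x)}{f(x_0)}\ge\frac{|A|}2 .\qquad∎$$
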